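# The limit of polynomial-time accuracy for exact randomization procedures

Claude

*Autonomous unpublished manuscript*

We study the exact $p$-values of Fisher's paired randomization test, the balanced two-sample permutation test and the bootstrap of the mean. The data are a sample from a density of bounded variation with mean zero and finite variance. We show that truncated Fourier inversion, which takes polynomial time, has an exponentially small error with a Cauchy limit law. The scale is $(2/\pi)^n/\pi$ for Fisher's test and of order $\sqrt n\,(0.402\ldots)^n$ for the bootstrap. For densities that can be sampled efficiently, such as the normal, we prove a matching lower bound. No polynomial-time algorithm improves on this error law for all large $n$, even by a constant factor, unless the unique shortest vector problem with some polynomial gap can be solved in randomized polynomial time in the worst case.

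Keywords: Bootstrap, Cauchy law, Fourier inversion, lattice problem, permutation test

## 1. Introduction

This paper determines, under a standard complexity assumption, how accurately three classical resampling $p$-values can be computed in polynomial time from continuous data. Diaconis and Holmes (1994) obtained resampling distributions exactly, by visiting every resample along a Gray code. They used the results to measure the error of asymptotic approximations, and argued that enumeration reveals features which routine asymptotics and simulation miss. They also weighed enumeration against Fourier methods, which become expensive when the data carry many digits. Their comparison raises two questions. How much of the exact answer can be had without exponential work? What does the rest look like?

Take Fisher's test with $n$ independent standard normal differences $X_1,\dots,X_n$. The exact one-sided $p$-value $p$ is a multiple of $2^{-n}$, so it has $n$ binary digits. The integral

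$$\hat p=\frac12-\frac1\pi\int_0^n \sin\Big(\frac t2\sum_k X_k\Big)\prod_k\cos\Big(\frac{tX_k}2\Big)\frac{dt}t$$

can be evaluated to this precision in polynomial time. We prove that

$$\pi\,(\pi/2)^n\,(p-\hat p)\ \Longrightarrow\ \text{standard Cauchy}.$$

Thus $\hat p$ is accurate to about $n\log_2(\pi/2)\approx0.65n$ binary places. Plain Monte Carlo would need more than $2^n$ replications to match it. We also prove that no polynomial-time algorithm can reduce the Cauchy error for all large $n$, unless a worst-case lattice problem used in cryptography is easy.

Both facts have the same cause. At rare, exponentially large frequencies, the data line up by accident with an arithmetic progression. Each such *resonance* adds a small wave to the exact distribution. The waves sum to a Cauchy variable, and predicting their sum would allow one to detect a hidden period in noisy data.

Section 2 states the results and reviews earlier work. Section 3 studies the resonances. Section 4 proves the Cauchy law, and Section 5 proves the lower bound.

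## 2. Three procedures and the main results

### 2.1. *The procedures*

Let $X=(X_1,\dots,X_n)$ be the data and $W$ an independent random vector of integers. Write $P_W$ and $E_W$ when the data are held fixed, and put

$$F(y)=P_W\{W\cdot X\le y\},\qquad p=F(0).$$

**I. Fisher's test.** $W$ is uniform on $\{0,1\}^n$. Reversing the signs of the $X_k$ with $W_k=1$ gives a sum at least as large as the observed one exactly when $W\cdot X\le0$. So $p$ is the one-sided $p$-value. Apart from the empty set, it also counts the non-positive subset means of Hartigan (1969). In this case put $\eta_k=1$ for all $k$.

**II. The two-sample test.** Here $n$ is even, $\eta_k=1$ for $k\le n/2$, and $\eta_k=-1$ otherwise. $W$ is uniform on the vectors with $W_k\in\{0,\eta_k\}$ and $\sum W_k=0$. Its non-zero entries mark the observations that change sample, and $p$ is the one-sided $p$-value for the difference of means.

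**III. The bootstrap.** $W$ is multinomial, with $n$ trials and $n$ equally likely cells. Then $p$ is the exhaustive bootstrap probability of a non-positive mean.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T$ and $\mathbb T^n$ are taken with respect to the uniform probability. Put

$$\Phi(\theta)=E_We^{iW\cdot\theta},\qquad z(\theta)=\frac1n\sum_ke^{i\theta_k}.$$

Let $\mu$ be the point mass at $0$ in case I and the uniform law on $\mathbb T$ otherwise. In cases I and II,

$$\Phi(\theta)=L\int\prod_k\frac\pi4\big(1+e^{i\eta_k(\theta_k-\alpha)}\big)\,\mu(d\alpha),\tag{2.1}$$

with $L=(2/\pi)^n$ and $L=(4/\pi)^n/\binom n{n/2}$ respectively. In case III, $\Phi=z^n$ and we put $L=\int|\Phi|$.

In all cases $\int|\Phi|\le L$, so no value of $W$ has probability above $L$. Since $W$ takes at most $4^n$ values, $L\ge4^{-n}$.

The bootstrap constants involve the modified Bessel functions $I_m$. Let $\beta\approx1.608$ be the positive root of $\beta I_1(\beta)=I_0(\beta)$, and put

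$$\kappa=\frac{I_0(\beta)}{e\beta}\approx0.402,\qquad \tau^2=\beta^2-1.$$

Lemma 1 shows that $L\sim\sqrt{2\pi n}\,\kappa^n/\tau$ in case III.

### 2.2. *Truncated inversion*

Cutting off the inversion formula of Gil-Pelaez (1951) at $T$ gives

$$\hat F_T(y)=\frac12-\frac1\pi\int_0^T\operatorname{Im}\{e^{-ity}\Phi(tX)\}\frac{dt}t,\qquad \hat p=\hat F_n(0).$$

Suppose $|W\cdot X-y|\le\Lambda$ for all $W$. Then the $m$th derivative of the integrand is at most $\Lambda^{m+1}$. The $n$-point Gauss rule on intervals of length at most $1/\Lambda$ therefore has total error at most $\lceil T\Lambda\rceil/(2n)!$.

When $\max|X_k|\le n$, this gives $\hat p$ to within $o(L)$ from $n^4$ evaluations of $\Phi$. Each costs $O(n)$ operations, or $O(n^2)$ in case II, where it is the evaluation of an elementary symmetric function.

We begin with a simple bound for the whole distribution function. It applies, for instance, to arbitrary data after a small random jitter.

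**Proposition** Let the $X_k$ be independent, with densities of total variation at most $V$. In each of the three cases,

$$E\sup_y|F(y)-\hat F_{nV}(y)|\le CnL,$$

where $C$ is an absolute constant.

**Proof** If $X_k$ has density $f$, then $tX_k$ mod $2\pi$ has density $(2\pi/t)\sum_mf((\theta+2\pi m)/t)$. This Riemann sum is at most $1+2\pi V/t$. Hence

$$\text{the density of } tX \text{ on }\mathbb T^n\text{ is at most }e^{2\pi Vn/t}.\tag{2.2}$$

For $T\ge nV$ it follows that $E\sup_y|\hat F_T-\hat F_{nV}|\le CL\log(T/nV)$. The usual bound on the sine integral gives

$$|F(y)-\hat F_T(y)|\le C\,E_W\min\{1,(T|W\cdot X-y|)^{-1}\}.\tag{2.3}$$

A non-zero integer combination of the $X_k$ has density at most $V/2$. So, except with probability $2\cdot16^nV\delta$, different values of $W$ give values of $W\cdot X$ more than $2\delta$ apart. When they do, (2.3) is at most $C(L+1/(T\delta))$ for all $y$. Take $\delta=L/(16^nV)$ and $T=1/(\delta L)$. ∎

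### 2.3. *The Cauchy law and its optimality*

From now on we assume:

**(A)** $X_1,\dots,X_n$ are independent, with a fixed density $f$ of finite total variation $V$, mean $0$ and variance $\sigma^2<\infty$.

Let $Z=\sum X_k/(\sigma\sqrt n)$, and define the scale $\lambda$ as follows.

| Procedure | Scale $\lambda$ |
|---|---|
| I. Fisher's test | $\pi^{-1}(2/\pi)^n$ |
| II. Two-sample test | $\pi^{-1}(4/\pi)^n/\binom n{n/2}$ |
| III. Bootstrap | $\sqrt{2n/\pi}\;\kappa^n\,\tau^{-2}\exp(-Z^2/2\tau^2)$ |

**Theorem 1** Under (A), in each of the three cases, $(p-\hat p)/\lambda$ converges in distribution to the standard Cauchy law. In particular, for $y>0$,

$$P\{|\hat p-p|\le y\lambda\}\to\frac2\pi\arctan y.$$

Call $f$ *samplable* if $\lfloor2^bX_1\rfloor$ can be generated in time polynomial in $b$, up to total variation error $2^{-b}$. The standard normal density is samplable. An algorithm for $p$ may be randomized and may read polynomially many digits of the data.

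In the *unique shortest vector problem with gap $d^c$*, one is given a basis of a $d$-dimensional lattice. Its shortest non-zero vector is promised to be shorter, by a factor $d^c$, than every non-parallel lattice vector, and the task is to find it. It is a standard cryptographic assumption that for no constant $c$ can all instances be solved in randomized polynomial time.

**Theorem 2** Assume (A), with $f$ samplable, and take any of the three cases. Suppose that a polynomial-time algorithm $A$ and constants $y,\epsilon>0$ satisfy

$$P\{|A(X)-p|\le y\lambda\}\ge\frac2\pi\arctan y+\epsilon\tag{2.4}$$

for all large $n$ (all large even $n$ in case II). Then, for some $c$, the unique shortest vector problem with gap $d^c$ can be solved in randomized polynomial time in the worst case.

**Remarks** 1. Theorem 1 needs no complexity assumption.

2. Taking $y$ small shows that Theorem 2 covers any algorithm that finds the exact $p$-value with probability bounded away from zero.

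3. In cases I and II the limit does not depend on $f$. In both, the *number* of rearrangements at least as extreme as the observed one is found with an error of about $\pi^{-1}(4/\pi)^n$ times a Cauchy variable.

### 2.4. *Earlier work*

Exact answers for Fisher's test cost order $2^n$ steps by Gray code, or about $2^{n/2}$ by the splitting method of Horowitz and Sahni (1974). The Fourier algorithm of Pagano and Tritchler (1983) is exact, but exponential in the number of digits of the data. The approximation schemes for counting knapsack solutions (Dyer, 2003; Gopalan *et al.*, 2011) work for all data. Their cost grows as a power of the reciprocal error, so in polynomial time they guarantee $O(\log n)$ significant digits. Edgeworth expansions of fixed order (Albers *et al.*, 1976; Hall, 1992) likewise have polynomially small error bounds.

Numerical inversion is an old method (Davies, 1973), and we claim no novelty for the formula $\hat p$. Hasegawa (2026) gives a recent deterministic method for bootstrap $p$-values. The smallness of conditional characteristic functions over long frequency ranges is familiar from Edgeworth theory. What is new here is the exact size and law of the error, together with the matching lower bound.

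Borgs *et al.* (2009) proved that signed sums of random numbers are locally Poisson. Theorem 1 shows that globally they are more regular than independent points, since $(4/\pi)^n$ is much smaller than $2^{n/2}$. Cauchy laws for counting errors go back to Kesten (1960). Dolgopyat and Fayad (2020) derive one, in fixed dimension, from a Poisson process of resonant frequencies, and we borrow that picture.

Theorem 2 rests on a theorem of Regev (2004), stated in Section 5.1. The closest hardness result we know is that of Vafa and Vaikuntanathan (2025). They derive, from worst-case lattice assumptions, the hardness of *finding* a very small signed sum of normal variables.

## 3. Resonances

Below, $C$ and $c$ are positive constants that may change from line to line but do not depend on $n$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. We use $|\hat f(t)|\le V/|t|$, where $\hat f(t)=Ee^{itX_1}$, and $\max|X_k|=o_P(\sqrt n)$.

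Put $\nu=1$ in cases I and II, and $\nu=\tau^{-1}\exp(-Z^2/2\tau^2)$ in case III. By Lemma 1(a) below, $\lambda\sim L\nu/\pi$ in all cases.

### 3.1. *An envelope*

Define a probability density on $\mathbb T$ by

$$w_0(\theta)=\frac\pi2\Big|\cos\frac\theta2\Big|\quad\text{(I, II)},\qquad w_0(\theta)=\frac{e^{\beta\cos\theta}}{I_0(\beta)}\quad\text{(III)}.$$

Its Fourier coefficients $\hat w_0(m)$ are $(-1)^{m+1}/(4m^2-1)$ and $I_{|m|}(\beta)/I_0(\beta)$ respectively. They are absolutely summable. Let $r=\hat w_0(1)$, which is $1/3$ or $1/\beta$. Then

$$r':=\max\Big\{r^2,\ \sup_{m\ge2}|\hat w_0(m)|\Big\}<r.$$

Put $\epsilon_0=(r-r')/4$. Let $\chi(\theta)$ be $0$ for $|z(\theta)|\le r-2\epsilon_0$, be $1$ for $|z(\theta)|\ge r-\epsilon_0$, and be linear in $|z(\theta)|$ in between. Finally let

$$w=\frac{nw_0+1}{n+1},\qquad \mathcal E(\theta)=\int\prod_kw(\theta_k-\alpha)\,\mu(d\alpha).$$

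**Lemma 1**

(a) In case III, $L\sim\sqrt{2\pi n}\,\kappa^n/\tau$ and $|\Phi(\theta)|\le CL\int\prod_kw_0(\theta_k-\alpha)\,d\alpha$.

(b) In all cases $|\Phi|+|\nabla\Phi|\le n^CL\,\mathcal E$, and $\log\mathcal E$ is $n^C$-Lipschitz.

(c) $\int(1-\chi)|\Phi|\le e^{-cn}L$.

(d) $\mathcal E\le e^{-cn}$ outside a subset of $\mathbb T^n$ of measure at most $e^{-cn}$.

**Proof** (a) Put $v=\beta|z(\theta)|$. The mixture density in (a) equals $I_0(nv)/I_0(\beta)^n$. The ratio of $|\Phi|$ to it is

$$\kappa^n\,(ve^{1-v})^n\,\frac{e^{nv}}{I_0(nv)}.\tag{3.1}$$

Since $ve^{1-v}\le1$ and $I_0(x)\sim e^x/\sqrt{2\pi x}$, this is at most $C\sqrt n\,\kappa^n$.

The identity $I_2(\beta)=I_0(\beta)-2I_1(\beta)/\beta$ gives $\int w_0\cos^2=1-r^2$. So $\beta\cos\theta$ has mean $1$ and variance $\tau^2-1$ under $w_0$. Under the mixture, therefore, $\sqrt n(v-1)$ converges to a centred normal variable $N_0$ with variance $\tau^2-1$. Now $L$ is the mean of (3.1) under the mixture, and bounded convergence gives

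$$L/(\sqrt{2\pi n}\,\kappa^n)\to Ee^{-N_0^2/2}=1/\tau.$$

(b) We have $\prod w_0\le e\prod w$ and $w\ge1/(n+1)$, so $\log w$ is $Cn$-Lipschitz. Each factor in (2.1) has modulus $w_0$, and its derivative has modulus at most $Cnw$. In case III, $|\partial\Phi/\partial\theta_k|=|z|^{n-1}$. This replaces one factor $v$ in (3.1) by $\beta$, and the same bound holds.

(c) Use (b). When the $\theta_k$ are independent with density $w(\cdot-\alpha)$, the mean of $z$ has modulus $nr/(n+1)$, and Hoeffding's inequality applies.

(d) There is a constant $b<1$ with $\int\sqrt w\le b$. For fixed $\alpha$, Markov's inequality shows that $\prod w(\theta_k-\alpha)>b^n$ on a set of measure at most $b^{n/2}$. Apply this to a grid of $n^C$ values of $\alpha$, and use the Lipschitz bound on $\log w$. ∎

### 3.2. *Blocks of frequencies*

Put

$$\ell=2\pi n^3,\qquad J_0=\lceil\exp(n^{3/4})\rceil,\qquad J_1=\lceil L^{-3}\rceil.$$

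The index $j$ always runs from $J_0$ to $J_1$, and $S=\sum_j1/j$ is of order $n$. The $j$th *block* is the interval $[j\ell,(j+1)\ell-n]$. Different blocks are at least $n$ apart.

With $\Psi=\chi\operatorname{Im}\Phi$, define

$$G(x,\theta)=\frac1{\ell L}\int_0^{\ell-n}\Psi(\theta+sx)\,ds,\qquad H(x,\theta)=\frac1\ell\int_0^\ell\mathcal E(\theta+sx)\,ds.$$

By Lemma 1(b), with gradients taken in $(x,\theta)$,

$$|G|+|\nabla G|+|\nabla H|\le n^CH,\qquad |G|\le1/L,\qquad\int|G(x,\theta)|\,d\theta\le1.\tag{3.2}$$

The function $\Psi$ is odd. So the measure-preserving map $\theta\mapsto-\theta-(\ell-n)x$ changes the sign of $G$. Hence $G(x,\theta)$ has a symmetric law when $\theta$ is uniform.

Put

$$\xi_j=G(X,j\ell X)/j,\qquad R=\sum_j\xi_j.$$

**Lemma 2** $\ \pi(\hat p-p)/L=R+o_P(1)$.

**Proof** Almost surely $W\cdot X=0$ only for $W=0$, and $P\{W=0\}\le(\pi/4)^nL$. The inversion formula therefore gives

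$$\frac{\pi(\hat p-p)}L=\frac1L\int_n^\infty\operatorname{Im}\Phi(tX)\frac{dt}t+o(1).$$

Let $T=(J_1+1)\ell$. For $W\ne0$ the variable $W\cdot X$ has density at most $V/2$. By the sine integral bound, the range $t>T$ contributes at most $CT^{-1/2}/L=o(1)$ in mean.

Cover $[n,J_0\ell]$ by a grid of mesh $n^{-C}$. It has $e^{o(n)}$ points. By (2.2) and Lemma 1(d), with probability tending to one, $\mathcal E(tX)\le e^{-cn}$ at all of them. If also $\max|X_k|\le n$, Lemma 1(b) shows that this range contributes at most $n^Ce^{-cn}$.

On each remaining interval $[j\ell,(j+1)\ell]$, replace $1/t$ by $1/(j\ell)$, drop the last $n$ units, and insert $\chi$. By (2.2) and Lemma 1(c), the total mean absolute error is at most

$$C\sum_j\frac1j\Big(\frac1j+\frac n\ell+e^{-cn}\Big)=o(1).$$

What remains is $R$. ∎

### 3.3. *The mean size of a block*

**Lemma 3** $\ \gamma(X):=\int|G(X,\theta)|\,d\theta=2\nu/\pi+o_P(1)$.

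In cases I and II the proof reads the block integral as a posterior mean in a regression model with infinite Fisher information. Fast estimation in such models is classical (Ibragimov and Has'minskii, 1981).

**Proof** At a cost $o(1)$, we may replace $\Psi$ by $\operatorname{Im}\Phi$ and $\ell-n$ by $\ell$ in the definition of $G$.

*A preliminary estimate.* Let $\Theta$ be independent of $X$, with density $\prod w_0(\theta_k)$ in cases I and II and $|\Phi|/L$ in case III. Put $D(s)=z(\Theta+sX)$. Then $|D(0)|\to r$ in probability, using Lemma 1(a) in case III.

Given $\Theta$, the variable $D(s)$ is an average of independent bounded terms, with mean $D(0)\hat f(s)$. Hoeffding's inequality on a grid of mesh $n^{-2}$ gives

$$\sup_{|s|\le\ell}|D(s)-D(0)\hat f(s)|=o_P(1).$$

Also $E|D'(0)|^2=\sigma^2/n$ and $D''(0)=-\sigma^2D(0)+o_P(1)$, while

$$\sup_{|s|\le\delta}|D''(s)-D''(0)|\le\frac1n\sum_kX_k^2\min(2,\delta|X_k|).\tag{3.3}$$

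The right side converges to a limit that tends to $0$ with $\delta$. Moreover $\sup_{|s|\ge\delta}|\hat f(s)|<1$. So for a small fixed $\delta$, with probability tending to one,

$$\left|\frac{D(s)}{D(0)}\right|\le\begin{cases}1+|sD'(0)/D(0)|-\sigma^2s^2/4,&|s|\le\delta,\\ 1-c,&\delta\le|s|\le\ell.\end{cases}\tag{3.4}$$

*Cases I and II.* Let $U$ be uniform on $[0,\ell]$ and let $\alpha_0$ have law $\mu$, independently of each other and of $(X,\Theta)$. Put

$$Y=\Theta+\alpha_0\mathbf 1-UX\in\mathbb T^n.$$

Given $X$, the density of $Y$ at $\theta$ is

$$\frac1\ell\int_0^\ell\!\!\int\prod_kw_0(\theta_k+sX_k-\alpha)\,\mu(d\alpha)\,ds.$$

The posterior law of $(U,\alpha_0)$ is proportional to the integrand. Let $(U',\alpha')$ be a conditionally independent draw from this posterior, and put

$$\Theta'=Y+U'X-\alpha'\mathbf 1=\Theta+(U'-U)X-(\alpha'-\alpha_0)\mathbf 1.$$

Define $\omega$ on $\mathbb T^n$ by $\omega(\theta)=\exp(i\sum\eta_k\theta_k/2)$ for $\theta\in(-\pi,\pi)^n$. The product in (2.1) equals $\omega(\theta-\alpha\mathbf 1)\prod w_0(\theta_k-\alpha)$. Therefore

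$$\gamma(X)=E\Big[\,\big|E\{\operatorname{Im}\omega(\Theta')\mid X,Y\}\big|\ \Big|\ X\Big]+o(1).\tag{3.5}$$

We claim that

$$U'-U=o_P(n^{-1/2}),\qquad\alpha'-\alpha_0=o_P(n^{-1/2}).\tag{3.6}$$

Let $\tilde U$ maximize $|z(Y+sX)|=|D(s-U)|$ over $s\in[0,\ell]$, and let $\tilde\alpha=\arg z(Y+\tilde UX)$. By (3.4), $\tilde U-U=O_P(n^{-1/2})$. Since $D(0)=r+O_P(n^{-1/2})$, also $\tilde\alpha-\alpha_0=O_P(n^{-1/2})$.

We improve these estimates by one Newton step. Let $\psi(\theta)$ be $\tan(\theta/2)$ times a smooth even cutoff, with values in $[0,1]$ and compact support in $(-\pi,\pi)$. Integration by parts gives

$$b:=E\psi'(\Theta_1)=\tfrac12E\{\psi(\Theta_1)\tan(\Theta_1/2)\}\ge\tfrac12E\psi(\Theta_1)^2.$$

As $E\tan^2(\Theta_1/2)=\infty$, the ratio $E\psi(\Theta_1)^2/b^2$ can be made arbitrarily small.

Put $\tilde\Theta=Y+\tilde UX-\tilde\alpha\mathbf 1$. Taylor's theorem, with $EX_1=0$ and $\sum|X_k|^3=o_P(n^{3/2})$, gives

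$$\begin{aligned}\sum X_k\psi(\tilde\Theta_k)&=\sum X_k\psi(\Theta_k)+n\sigma^2b\,(\tilde U-U)+o_P(\sqrt n),\\ \sum\psi(\tilde\Theta_k)&=\sum\psi(\Theta_k)-nb\,(\tilde\alpha-\alpha_0)+o_P(\sqrt n).\end{aligned}$$

Consider the estimates

$$\tilde U-\frac{\sum X_k\psi(\tilde\Theta_k)}{n\sigma^2b},\qquad \tilde\alpha+\frac{\sum\psi(\tilde\Theta_k)}{nb}.$$

Up to $o_P(n^{-1/2})$, their errors have mean zero and variance at most $CE\psi(\Theta_1)^2/(nb^2)$, with $C$ independent of $\psi$. The estimates are functions of $(X,Y)$, so their distances from $(U',\alpha')$ have the same law as their distances from $(U,\alpha_0)$. The triangle inequality and the freedom in choosing $\psi$ give (3.6).

The density $w_0$ vanishes linearly at $\pm\pi$. So for every $\epsilon>0$,

$$P\{\pi-|\Theta_k|\le\epsilon(1+|X_k|)/\sqrt n\ \text{ for some }k\}\le C\epsilon^2.$$

By (3.6), with probability tending to one, no coordinate crosses $\pm\pi$ on the way from $\Theta$ to $\Theta'$. In that event

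$$\sum\eta_k(\Theta_k'-\Theta_k)=(U'-U)\sum\eta_kX_k=o_P(1),$$

because $\alpha'=\alpha_0$ in case I and $\sum\eta_k=0$ in case II. Thus $E|\omega(\Theta')-\omega(\Theta)|\to0$.

Given $(X,Y)$, the vectors $\Theta$ and $\Theta'$ are independent. So the inner expectation in (3.5) is $\operatorname{Im}\omega(\Theta)+o_P(1)$. Finally, $\sum\eta_k\Theta_k$ is independent of $X$ and asymptotically uniform mod $2\pi$, since its Fourier coefficients are $\hat w_0(m)^n$. Hence $\gamma(X)\to\int|\sin(\theta/2)|\,d\theta=2/\pi$.

*Case III.* With $U$ as before, $\Theta-UX$ has conditional density $(\ell L)^{-1}\int_0^\ell|\Phi(\theta+sX)|\,ds$. So $\gamma(X)=E(Q\mid X)+o(1)$, where

$$Q=\Big|\int_{-U}^{\ell-U}\operatorname{Im}D(s)^n\,ds\Big|\Big/\int_{-U}^{\ell-U}|D(s)|^n\,ds.$$

Put $a=\sqrt n\,D'(0)/(i\sigma D(0))$, which is bounded in probability, and substitute $s=v/(\sigma\sqrt n)$. By (3.3), uniformly for bounded $v$,

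$$(D(s)/D(0))^n=e^{iav-v^2/2}+o_P(1).$$

By (3.4), the left side is dominated by $e^{|av|-v^2/4}$ for $|s|\le\delta$, and the other values of $s$ contribute an exponentially small amount. Evaluating the two Gaussian integrals gives

$$Q=e^{-(\operatorname{Re}a)^2/2}\,\big|\sin\{n\arg D(0)-\operatorname{Re}a\operatorname{Im}a\}\big|+o_P(1).$$

Adding a common uniform angle to all the $\Theta_k$ changes neither their law nor $a$. The sine factor therefore averages to $2/\pi$.

Now write

$$\operatorname{Re}a=Z+\frac1{\sigma\sqrt n}\sum_kX_kb_k,\qquad b_k=\operatorname{Re}\frac{e^{i\Theta_k}}{z(\Theta)}-1.$$

The $b_k$ are exchangeable, independent of $X$, and sum to zero. By Lemma 1(a), they are bounded by a constant with probability tending to one, and $n^{-1}\sum b_k^2\to\tau^2-1$ in probability. Since $\max X_k^2/\sum X_k^2\to0$, the combinatorial central limit theorem (Hoeffding, 1951) applies. Given $X$, the difference $\operatorname{Re}a-Z$ is asymptotically distributed as $N_0$, centred normal with variance $\tau^2-1$. Finally $E\{e^{-(Z+N_0)^2/2}\mid Z\}=\nu$. ∎

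### 3.4. *Independent phases*

We compare $R$ with the sum obtained by replacing the phases $j\ell X$ with independent uniform points $\vartheta_j$ of $\mathbb T^n$:

$$\xi_j^*=G(X,\vartheta_j)/j,\qquad R^*=\sum_j\xi_j^*.$$

**Lemma 4** For each real $u$, $\ E(e^{iuR^*}\mid X)=e^{-|u|\nu}+o_P(1)$.

**Proof** Let $u\ne0$. By symmetry the left side is $\prod_j(1-d_j)$, where

$$d_j=\int\{1-\cos(uG/j)\}\,d\theta\le|u|/J_0.$$

It suffices to show that $\sum d_j=|u|\nu+o_P(1)$.

We have $\sum d_j=\int\Gamma(|uG|)\,d\theta$, where $\Gamma(v)=\sum_j\{1-\cos(v/j)\}\le2v$. If $v/J_0\to\infty$ and $v/J_1\to0$, then $\Gamma(v)/v$ is a Riemann sum converging to

$$\int_0^\infty\{1-\cos(1/t)\}\,dt=\pi/2.$$

This applies uniformly where $|G|\ge nJ_0$, because $|G|\le1/L=o(J_1)$.

Suppose $\max|X_k|\le n$. Lemma 1(b) and (d), applied on a grid of values of $s$, show that $|G|\le e^{-cn}$ outside a set of measure $e^{-cn}$. So the region $|G|<nJ_0$ contributes at most $(1+nJ_0)e^{-cn}=o(1)$ to $\int|G|$. Thus $\sum d_j=(\pi/2)|u|\gamma(X)+o_P(1)$, and Lemma 3 finishes the proof. ∎

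## 4. The Cauchy law

We compare $R$ and $R^*$ through weighted moments. A *weight* is a function $g:\mathbb R^n\to[0,1]$, possibly using independent auxiliary randomness, that vanishes unless $\max|x_k|\le n$. We call it *Lipschitz* if it is deterministic and $n^C$-Lipschitz. Let $g_0$ be the Lipschitz weight that equals $1$ for $\max|x_k|\le n/2$ and decreases linearly in $\max|x_k|$ to $0$ at $n$.

Fix $q$ and bounded Lipschitz functions $\varphi_1,\dots,\varphi_q$ on $\mathbb R$ that vanish at $0$. For $\mathbf j=(j_1,\dots,j_q)$, put

$$\mathcal M(\mathbf j)=E\Big[g(X)\prod_{a=1}^qj_a\,\varphi_a\big(G(X,j_a\ell X)/j_a\big)\Big].$$

Define $\mathcal M^*(\mathbf j)$ in the same way, with $q$ independent uniform points of $\mathbb T^n$ in place of the $j_a\ell X$. By (3.2), $|\mathcal M^*|\le C$. The quantity to control is

$$\Delta=\sum_{\mathbf j\text{ distinct}}E\Big[g(X)\Big\{\prod_a\varphi_a(\xi_{j_a})-\prod_a\varphi_a(\xi^*_{j_a})\Big\}\Big]=\sum_{\mathbf j\text{ distinct}}\frac{\mathcal M(\mathbf j)-\mathcal M^*(\mathbf j)}{j_1\cdots j_q}.$$

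### 4.1. *Arithmetic relations between frequencies*

Let $N=\lceil e^{\sqrt n}\rceil$. Call a tuple *generic* if $|\sum m_aj_a|\ge N$ for every non-zero integer vector $\mathbf m$ with $\max|m_a|\le N$. A generic tuple has distinct entries, and a single index is always generic. A *random tuple* has independent entries, each equal to $j$ with probability $1/(Sj)$.

**Lemma 5** A random tuple $\mathbf j$ is generic except with negligible probability. For every weight,

$$\Delta=S^q\,E\{\mathcal M(\mathbf j)-\mathcal M^*(\mathbf j);\ \mathbf j\text{ generic}\}+\text{negligible}.$$

**Proof** In a non-generic tuple choose a maximal generic subtuple, say $j_1,\dots,j_b$ with $1\le b<q$. Each other entry occurs with a non-zero coefficient in an approximate relation with these. So, given $j_1,\dots,j_b$, there are at most $N^C$ possible tuples. It follows that

$$\sum_{\mathbf j\text{ not generic}}\frac1{j_1\cdots j_q}\le\frac{N^CS^q}{J_0},$$

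which is negligible. This proves the first statement and disposes of the non-generic terms in $\mathcal M^*$.

For the terms in $\mathcal M$, it suffices to show, for distinct entries, that

$$E\Big[g(X)\prod_a|\varphi_a(\xi_{j_a})|\Big]\le\frac{e^{-cn}}{j_1\cdots j_b}.\tag{4.1}$$

Let $\mathcal A$ be the event that $\max|X_k|\le n$ and $|z(tX)|\ge r-2\epsilon_0$ for some $t$ in block $j_{b+1}$. The integrand in (4.1) vanishes off $\mathcal A$, because of the factor $\chi$. Bound the factors with $a>b$ by constants. For $a\le b$ use

$$|\varphi_a(\xi_{j_a})|\le\frac{n^C}{j_a\ell}\int_{\text{block }j_a}\mathcal E(tX)\,dt.$$

It is now enough to fix angles $\alpha_a$ and points $t_a$ in the blocks $j_a$, and to show that $\mathcal A$ has mass at most $e^{-cn}$ under the $n$-fold product of the measure

$$f(x)\prod_{a\le b}w(t_ax-\alpha_a)\,dx.$$

The Fourier transform of this measure at $t$ is

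$$\sum_{\mathbf m\in\mathbb Z^b}\hat f(t+\mathbf m\cdot\mathbf t)\prod_{a\le b}\hat w(m_a)e^{-im_a\alpha_a}.$$

By absolute summability, the terms with $\max|m_a|>n$ total $o(1)$, uniformly. So do the terms with $|t+\mathbf m\cdot\mathbf t|\ge n$. By genericity, the numbers $\mathbf m\cdot\mathbf t$ with $\max|m_a|\le n$ are at least $\ell(N-2nq)>2n$ apart. Hence at most one term remains.

For $t=0$ that term is $\mathbf m=0$. So the measure has mass $1+o(1)$, and its $n$-fold product has mass $e^{o(n)}$.

For $t$ in block $j_{b+1}$, the remaining $\mathbf m$ cannot be zero or plus or minus a unit vector, since blocks are at least $n$ apart. The transform therefore has modulus at most $r'+o(1)$. But $\mathcal A$ requires $|z(tX)|\ge r'+2\epsilon_0$. Hoeffding's inequality for the normalized product measure, on a grid of mesh $n^{-2}$ in the block, gives the required bound. ∎

### 4.2. *A sampling experiment*

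The moments $\mathcal M$ and $\mathcal M^*$ are determined by exponentially rare events. We now express both as the mean output of one experiment of polynomial size. The same experiment will be the core of the reduction in Section 5.

A *record* is a point $(x,\theta^1,\dots,\theta^q)$ of $\mathbb R\times\mathbb T^q$. A *real record for* $\mathbf j$ has $x$ drawn from $f$ and $\theta^a=j_a\ell x$. An *ideal record* has $x$ drawn from $f$ and independent uniform $\theta^a$.

Two laws for a record are *$\rho$-close* if they can be coupled so that, with probability at least $1-\rho$, all coordinates differ by at most $\rho$. They are *strongly $\rho$-close* if the $x$-coordinates also agree on that event.

The experiment takes a tuple $\mathbf j$ and $n^2$ independent records with a common law.

1. For $a=1,\dots,q$, draw $s_a$ uniformly from $[0,\ell]$ and $\alpha_a$ from $\mu$, independently.
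2. Accept each record with probability $\prod_a\{w(\theta^a+s_ax-\alpha_a)/\max w\}$. If fewer than $n$ are accepted, output $0$.
3. Otherwise, assemble the first $n$ accepted records into vectors $x\in\mathbb R^n$ and $\theta^1,\dots,\theta^q\in\mathbb T^n$, and output

$$g(x)\prod_a\frac{j_a\,\varphi_a\big(G(x,\theta^a)/j_a\big)}{H(x,\theta^a)}.\tag{4.2}$$

**Lemma 6**

(a) For generic $\mathbf j$, real and ideal records are $\rho$-close, with $\rho$ negligible uniformly in $\mathbf j$.

(b) The output is at most $n^C$ in modulus. Up to negligible errors, its mean is $\mathcal M^*(\mathbf j)$ on ideal records, and $\mathcal M(\mathbf j)$ on real records for generic $\mathbf j$.

(c) Suppose two input laws are strongly $\rho$-close, or are $\rho$-close and $g$ is Lipschitz. Then the mean outputs differ by at most $n^C\rho$. Changing each $\log j_a$ in (4.2) by at most $\rho$ changes the output by at most $n^C\rho$. The constant $C$ does not depend on $\rho$.

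**Proof** (a) Let $\delta=1/\lceil\exp(n^{1/4})\rceil$, and cut $\mathbb R$ into cells of length $\delta$. Replacing $f$ by its cell averages changes it by at most $V\delta$ in $L^1$.

For $x$ uniform on a cell, the Fourier coefficients of the law of $(j_a\ell x)_{a\le q}$ at $0<\max|m_a|\le N$ are at most $2/(\delta\ell N)$ in modulus. The Erdős–Turán–Koksma inequality (Drmota and Tichy, 1997) says that a probability $P$ on $\mathbb T^q$ differs from the uniform one, on any box, by at most

$$C_q\Big\{\frac1N+\sum_{0<\max|m_a|\le N}\frac{|\hat P(\mathbf m)|}{\prod_a\max(1,|m_a|)}\Big\}.$$

Here this is $O((\log N)^q/(\delta N))$, which is $o(\delta^{q+1})$. Cut $\mathbb T^q$ into $\delta^{-q}$ equal cubes. A real and an ideal record can then be coupled to lie in the same cell and the same cube, except with probability $O(\delta)$.

(b) The bound follows from $|\varphi_a(t)|\le C|t|$ and (3.2). Given the $s_a$ and $\alpha_a$, the product $\prod_aw(\theta^a+s_ax-\alpha_a)$ has mean $1$ on ideal records. By (a), its mean on real records is $1$ up to a negligible error. So step 2 fails with negligible probability.

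Average over the $s_a$ and $\alpha_a$. Relative to $n$ independent input records, the $n$ accepted records have density $\prod_aH(x,\theta^a)$, up to a factor negligibly different from $1$. This cancels the denominator in (4.2).

(c) Couple the inputs, and use the same auxiliary randomness in both runs. The acceptance probability is an $n^C$-Lipschitz function of the record. So, except with probability $n^C\rho$, all pairs of records are close and all decisions agree. By (3.2), each fraction in (4.2) is bounded by $n^C$ and is $n^C$-Lipschitz in $(x,\theta^a,\log j_a)$. ∎

Lemmas 5 and 6 show that

$$\Delta\text{ is negligible for every Lipschitz weight.}\tag{4.3}$$

### 4.3. *From moments to distributions*

For a positive integer $M$, let $[t]_M=\max(-M,\min(t,M))$.

**Lemma 7** Let $g$ be a weight, depending on $n$. Suppose that, along some sequence of values of $n$, $\Delta\to0$ for all $q$ and $M$ and all choices of the $\varphi_a$ among the positive integer powers of $[\,\cdot\,]_M$. Then along that sequence, for each $u$,

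$$E\{g(X)e^{iuR}\}-E\{g(X)e^{iuR^*}\}\to0.$$

**Proof** Put $R_M=\sum[\xi_j]_M$ and $R_M^*=\sum[\xi_j^*]_M$. Expand the $m$th powers and group equal indices. This writes $E\{gR_M^m\}-E\{g(R_M^*)^m\}$ as a finite sum of quantities $\Delta$, so it tends to $0$.

Given $X$, the terms of $R_M^*$ are independent, symmetric and bounded by $M$. Their total variance is at most

$$\int\!\!\int_0^\infty\min(M^2,G^2/t^2)\,dt\,d\theta=2M\int|G|\,d\theta\le2M.$$

So $E\cosh(2uR_M^*)$ is bounded in $n$, and $u^{2m}E(R_M^*)^{2m}/(2m)!\le C4^{-m}$. Apply Taylor's formula for $e^{iut}$, with remainder at most $(ut)^{2m}/(2m)!$. Letting $n$ and then $m$ tend to infinity proves the conclusion with $R_M,R_M^*$ in place of $R,R^*$.

It remains to remove the truncation. By (3.2), $\sum_jP\{|\xi_j^*|>t\}\le1/t$, so $P\{R^*\ne R_M^*\}\le1/M$. Choose a Lipschitz $\varphi_1$ between the indicators of $\{|t|>M\}$ and $\{|t|>M/2\}$. Apply (4.3) with $q=1$ and weight $g_0$. This gives $P\{R\ne R_M\}\le2/M+o(1)$. Now let $M\to\infty$. ∎

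**Proof of Theorem 1** Take $g=g_0\,\zeta(\nu)$, where $\zeta:[0,1]\to[0,1]$ is Lipschitz. By (4.3) and Lemmas 4 and 7,

$$E\{\zeta(\nu)e^{iuR}\}-E\{\zeta(\nu)e^{-|u|\nu}\}\to0.$$

The variable $\nu$ converges in distribution to a strictly positive variable $\nu_\infty$. Hence $(\nu,R)$ converges to $(\nu_\infty,\nu_\infty\mathcal C)$, with $\mathcal C$ standard Cauchy and independent of $\nu_\infty$. Lemma 2, the relation $\lambda\sim L\nu/\pi$ and the symmetry of $\mathcal C$ finish the proof. ∎

**Remark** In case I, a modest exponential effort removes the Cauchy term. For small $\epsilon>0$ and $T=(\pi/e+\epsilon)^n$, we have $\hat F_T(0)-p=o_P(\lambda)$. Note that $\pi/e<1.16$.

To see this, replace $J_0$ by $\lceil T/\ell\rceil$. Lemma 2, with $\hat F_T(0)$ in place of $\hat p$, and Lemmas 5–7 remain valid. In the notation of Lemma 4, Jensen's inequality gives

$$\sum_jd_j\le C\int\min\Big(|G|,\frac{G^2}{J_0}\Big)\le\frac Cn+C\int\Big(\prod_kw_0(\theta_k)-\frac{J_0}{2n}\Big)_+.$$

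The last integral is at most $P\{\prod w_0(\Theta_k)>J_0/2n\}$, with the $\Theta_k$ drawn from $w_0$. This tends to $0$ by the law of large numbers, since $\int w_0\log w_0=\log(\pi/e)$. So $R^*$, and hence $R$, tends to $0$ in probability.

## 5. A lattice connection

### 5.1. *Hidden periods*

The *wavy law* on $[0,1)$ with integer frequency $h\ge1$ is the law of $(m+\varepsilon)/h$ mod $1$. Here $m$ is uniform on $\{0,\dots,h-1\}$ and $\varepsilon$ is independent centred normal noise. We use the following result of Regev (2004), which is Theorem 4.1 of the arXiv version.

**Regev's theorem** There is a constant $c_0$ with the following property. Fix $c\ge1$. Suppose that a randomized algorithm, running in time polynomial in $d$, distinguishes independent uniform samples on $[0,1)$ from independent samples of each wavy law with

$$h\le2^{c_0d^2},\qquad d^{1-2c}\le2\pi\operatorname{Var}\varepsilon<4d^{1-2c}.$$

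Then the unique shortest vector problem with gap $d^c$ can be solved in randomized polynomial time.

As in Regev's paper, we describe the reduction with real numbers. Polynomially many digits suffice throughout, with negligible change in all probabilities.

### 5.2. *Proof of Theorem 2*

We first show that an algorithm satisfying (2.4) yields an efficiently computable weight for which some $\Delta$ stays away from zero. We then convert uniform samples into ideal records and wavy samples into real records. The experiment of Section 4.2 tells these apart.

*Step 1: a moment that does not match.* Put $A'=(\hat p-A(X))\nu/\lambda$. The factor $\nu/\lambda$ is explicit and does not depend on the data. By Lemma 2 and the tightness of $R$,

$$(A(X)-p)\nu/\lambda=R-A'+o_P(1).\tag{5.1}$$

Let $\hat\nu$ be $\nu$ with $\sigma^2$ replaced by $n^{-1}\sum X_k^2$, so that $\hat\nu=\nu+o_P(1)$. Consider the weights

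$$g=g_0\,\zeta(\hat\nu,\arctan A').$$

Here $\zeta$ runs through the piecewise linear functions with rational data from $[0,1]\times[-2,2]$ to $[0,1]$. Each such weight can be evaluated in randomized polynomial time.

There are countably many choices of $\zeta$, $q$, $M$ and powers $\varphi_a$ of $[\,\cdot\,]_M$. List the resulting quantities as $\Delta_1(n),\Delta_2(n),\dots$

Suppose that all of them tend to $0$ along some sequence of values of $n$. Pass to a subsequence on which $(\nu,A',R)$ converges in distribution to $(\nu_\infty,A_\infty,R_\infty)$, allowing $A_\infty=\pm\infty$. Lemmas 4 and 7 give

$$E(e^{iuR_\infty}\mid\nu_\infty,A_\infty)=e^{-|u|\nu_\infty}.$$

So $\mathcal C=R_\infty/\nu_\infty$ is standard Cauchy and independent of $(\nu_\infty,A_\infty)$. By (5.1), the probability in (2.4) has upper limit at most

$$P\{|\mathcal C-A_\infty/\nu_\infty|\le y\}\le\frac2\pi\arctan y,$$

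because the Cauchy density is symmetric and unimodal. This contradicts (2.4).

By a diagonal argument, there is therefore an integer $i_0$ such that

$$\max_{i\le i_0}|\Delta_i(n)|\ge1/i_0\quad\text{for all large even }n.\tag{5.2}$$

*Step 2: parameters.* Given $d$, take $n=2d^5$. For large $d$, all frequencies in Regev's theorem satisfy $h\le2^{\sqrt n}$. Let $\rho=n^{-K}$, where the constant $K$ is chosen in Step 5. Take $c$ so large that $\operatorname{Var}\varepsilon\le\rho^3$. Then $P\{|\varepsilon|>\rho\}\le\rho$.

We try all powers $h'$ of $1+\rho$ between $1$ and $2^{\sqrt n+1}$. There are polynomially many. If the source is wavy, one of them is a *good guess*, meaning that $h\le h'\le(1+\rho)h$.

*Step 3: from samples to pairs.* This device comes from Regev's analysis of his hash function. Given a sample $v$ from the source, draw $b$ uniformly from $[0,1)$ and put

$$v'=v+b/h'\pmod 1.$$

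If the source is uniform, $v'$ and $b$ are independent and uniform.

Suppose the source is wavy and the guess is good. Then $v'=(m+\varepsilon+bh/h')/h$ mod $1$. The variable $bh/h'$ can be coupled to equal, with probability at least $1-\rho$, a uniform variable $b^*$ on $[0,1)$ that is independent of $(m,\varepsilon)$. The variable $v^*=(m+\varepsilon+b^*)/h$ mod $1$ is exactly uniform, and $hv^*=\varepsilon+b^*$ mod $1$. Hence, with probability at least $1-2\rho$,

$$v'=v^*\quad\text{and}\quad b\text{ is within }2\rho\text{ of }hv^*\text{ mod }1.\tag{5.3}$$

*Step 4: from pairs to records.* Let $B=4^{\lceil\sqrt n\rceil}$ and fix a tuple $\mathbf j$. Take $q$ independent pairs $(v_a',b_a)$, a draw $X_0$ from $f$, and a uniform $u_0\in[0,1)$. Define a record by

$$n^3x=\frac{\lfloor Bn^3X_0\rfloor}B+\sum_{a=1}^q\frac{\lfloor Bv_a'\rfloor}{B^{a+1}}+\frac{u_0}{B^{q+1}},\qquad\theta^a=j_a\ell x+2\pi b_a.$$

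In words, the $v_a'$ supply successive low-order digits of $n^3x$ in base $B$. When they are independent and uniform, the density of $x$ is $f$ averaged over cells of length $1/(Bn^3)$. This is negligibly far from $f$ in $L^1$.

If the source is uniform, the $b_a$ are uniform and independent of $x$. The record is then ideal, up to a negligible total variation error.

Suppose the source is wavy and the guess is good. The fractional part of $B^an^3x$ is within $1/B$ of $v_a'$. Recall that $\ell=2\pi n^3$, and note that $h/B$ is negligible. So on the event (5.3), $2\pi b_a$ is within $O(\rho)$ of $hB^a\ell x$ mod $2\pi$. The record is therefore *strongly* $O(\rho)$-close to a real record for the shifted tuple

$$\mathbf j^+=(j_a+hB^a)_{a\le q}.$$

The construction does not require knowing $h$.

*Step 5: the distinguisher.* Fix $i\le i_0$, with its $g$, $q$ and $\varphi_a$, and fix a guess $h'$. A *trial* draws a random tuple $\mathbf j$, builds $n^2$ records as in Step 4, and runs the experiment.

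A trial takes polynomial time. The entries of $\mathbf j$ can be drawn, with negligible error, by rounding log-uniform variables. The output vanishes unless $\max|x_k|\le n$. When it does not vanish, Lemma 1(b) shows that Riemann sums of polynomial size give $G$ and $H$ to within $\rho H$. This gives (4.2) to within $n^C\rho$.

By Lemma 6, the mean output on a uniform source is

$$E\mathcal M^*(\mathbf j)+O(n^C\rho).$$

Now take a wavy source and a good guess. The shifts $hB^a$ are $e^{O(\sqrt n)}$, which is a negligible fraction of $J_0$. So the laws of $\mathbf j^+$ and $\mathbf j$ are negligibly far apart in total variation. By Lemma 6(c), replacing $\mathbf j$ by $\mathbf j^+$ in (4.2) also has negligible effect. Lemmas 5 and 6 now show that the mean output is

$$E\{\mathcal M(\mathbf j);\ \mathbf j\text{ generic}\}+O(n^C\rho)=E\mathcal M^*(\mathbf j)+\frac{\Delta_i(n)}{S^q}+O(n^C\rho).$$

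This holds uniformly in $h$. Since $S=O(n)$ and $C$ does not depend on $K$, we can choose $K$ so that the error terms are $o(S^{-q})$ for all $i\le i_0$.

For every $i\le i_0$ and every guess, estimate the mean output twice: once with the given source, and once with a simulated uniform source. The outputs are bounded by $n^C$. So polynomially many trials give all these means to within $S^{-q}/(10i_0)$, except with negligible probability. Declare the source wavy if some pair of estimates differs by more than $S^{-q}/(2i_0)$.

A uniform source is declared wavy with negligible probability. By (5.2), every wavy source in the stated range is declared wavy except with negligible probability. Regev's theorem completes the proof. ∎

## 6. Conclusion

For these three procedures, and data satisfying (A), the exact $p$-value splits into two parts. One is an integral that can be evaluated in polynomial time. The other is an exponentially small term with a Cauchy limit. For samplable densities, and under the lattice assumption, no polynomial-time method reduces that term for all large $n$. This identifies what exhaustive enumeration gains over fast computation.

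The lower bound concerns data with many digits. For coarsely rounded data, the method of Pagano and Tritchler is exact and fast. The two theorems are also asymptotic. The resonances for Fisher's test lie at frequencies up to roughly $(\pi/e)^n$, which is below $9$ when $n=15$, so the Cauchy law should not be expected to describe samples as small as Darwin's.

We have not treated unequal sample sizes, or bootstrap statistics that depend nonlinearly on several means. The corresponding limit of accuracy for the bootstrap of the correlation coefficient remains open.
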